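\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sq}{\operatorname{Sq}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A connectivity threshold for surjectivity\\ of piecewise affine mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise affine function $F:\R^n\to\R^n$ is known to be surjective if it is coherently oriented on its unbounded pieces. For $n\ge2$ this hypothesis says that the linearized equations $F'(x;h)=v$ are solvable at all points $x$ outside a bounded set. We study how much more must be required of their solution sets when $F:\R^n\to\R^m$ and $n>m\ge3$. Let $\kappa(n,m)$ be the least $k$ such that $F$ is surjective whenever these sets are nonempty and have no reduced mod $2$ cohomology up to degree $k$. We prove that $\kappa(n,m)$ differs from $(n-m-1)/2$ by at most $(m-2)/2$. If $m=3$ or $n\le 3m-4$, it equals $\lfloor (n-m-1)/2\rfloor$, except that it may be larger by one when $n-m\equiv2\pmod 4$. The lower bounds come from non-surjective functions built from chains of points on a sphere.
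\end{abstract}

\section{Introduction}

We use the language of piecewise linear (PL) topology as in \cite{RS}.

A continuous function $F:\R^n\to\R^m$ is \emph{piecewise affine} if $\R^n$ has a subdivision into finitely many convex polyhedra on each of which $F$ is affine. At every point $x$ we then have $F(x+h)=F(x)+F'(x;h)$ for small $h$, where $F'(x;\cdot)$ is the directional derivative.

Let $n=m$. Classically, $F$ is surjective if it is \emph{coherently oriented}, that is, if the determinants of its pieces are all positive or all negative \cite{Sch}. Radons \cite[Prop.~3.6]{Rad} showed that only the unbounded polyhedra need to be inspected. Criteria of this kind also occur in circuit theory \cite{OFK}. So surjectivity follows from a local condition that is imposed only outside a bounded set. We ask how far this principle extends to underdetermined systems, where $n>m$.

The condition can be stated without determinants. The \emph{local fibers} of $F$ at $x$ are the sets
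\[
\{h\in\R^n : F'(x;h)=v\},\qquad v\in\R^m .
\]
For $-1\le k\le\infty$, a space is \emph{$k$-acyclic} if it is nonempty and its reduced cohomology with coefficients in $\Z_2$ vanishes in all degrees up to $k$. Thus $(-1)$-acyclic means nonempty, and $0$-acyclic means nonempty and connected. We call $F$ \emph{$k$-regular at $x$} if all its local fibers at $x$ are $k$-acyclic, and \emph{$k$-regular at infinity} if this holds for all $x$ outside a bounded set. Put
\[
\kappa(n,m):=\min\left\{k\ge-1\ :\ \begin{array}{l}\text{every piecewise affine }F:\R^n\to\R^m\text{ that is}\\ k\text{-regular at infinity is surjective}\end{array}\right\}.
\]
For $n=m\ge2$, the hypothesis of \cite{Rad} is precisely $(-1)$-regularity at infinity (Lemma~\ref{lem:square}). The result of that paper therefore reads $\kappa(n,n)=-1$.

Let $n\ge m\ge3$ and $d=n-m$. We prove in Theorem~\ref{thm:main} that
\[
\Bigl|\kappa(n,m)-\frac{d-1}{2}\Bigr|\ \le\ \operatorname{dist}\Bigl(\frac{d+1}{2},\,(m-2)\Z\Bigr),
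\]
and that
\[
\kappa(n,m)=\Bigl\lfloor\frac{d-1}{2}\Bigr\rfloor\qquad\text{if }d\not\equiv2\ (\mathrm{mod}\ 4)\text{ and either }m=3\text{ or }n\le3m-4 .
\]
For every $m\ge3$ the first formula determines $\kappa$ for infinitely many $n$, and it shows that no fixed $k$ works for all $n$. By the second, a function $\R^{m+1}\to\R^m$ is surjective if its local fibers at infinity are nonempty and connected, and connectedness cannot be dropped. For functions $\R^{2k+6}\to\R^3$, $(k+1)$-regularity at infinity suffices and $k$-regularity does not. We do not determine $\kappa$ for all pairs $(n,m)$.

Our examples are cones over null-homotopic maps between spheres, and the closest earlier work concerns smooth maps into spheres. Saeki showed that definite folds can be removed by a homotopy from maps of closed manifolds of dimension at least three to $S^2$ \cite{Sa1}, and later that the folds can be confined to the middle index \cite{Sa2}. For $m=3$ our lower bound is a PL counterpart of these results. For larger targets, the existence theorems of Eliashberg and Ando, see \cite{An}, produce folds of all indices, including the definite ones, which have empty local fibers. Our maps instead have the local fibers of a fold of one prescribed index. They are defined on a polyhedral version of the billiard configuration spaces of Farber and Tabachnikov \cite{Fa,FT}.

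The upper bounds make no assumption on the type of the singularities. They borrow three ideas: the study of the generic fiber by homotopy theory, as for maps with finitely many critical points \cite{FPZ}; Alexander duality for Milnor fibers \cite{Mi}; and Kervaire's semicharacteristic \cite{Ke}. To our knowledge, the threshold $\kappa$ has not been considered before for $n>m$.

Section~\ref{sec:basics} lists the facts we take from the literature. Section~\ref{sec:fibers} relates local and global fibers, Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:main} the upper bounds and the main result.

\section{Topological Basics}\label{sec:basics}

A \emph{polyhedral set} is a finite union of closed convex polyhedra. A piecewise affine map $f:X\to Y$ of polyhedral sets has a derivative $f'(x;\cdot):T_xX\to T_{f(x)}Y$ between tangent cones. Its fibers are the local fibers of $f$ at $x$, and $k$-regularity is defined as before. By the chain rule these notions do not depend on PL coordinates, so they apply to PL maps of manifolds. We call a map \emph{$k$-regular} if it is so at every point, and write \emph{acyclic} for $\infty$-acyclic.

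Coefficients are in $\Z_2$ unless stated otherwise, and $b_i=\dim H^i$. All our spaces are metrizable and of CW homotopy type, so sheaf cohomology and singular cohomology agree. For the Leray and Mayer--Vietoris spectral sequences and proper base change see \cite{Br}. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The following facts will be used.

\begin{enumerate}
\item[(F1)] The closed complement of a PL $a$-ball in a PL $a$-sphere is a PL ball, and so is a collapsible compact PL manifold. A PL map of compact PL manifolds is a PL product projection over a neighborhood of a generic point of the target. If a PL map defined on a subpolyhedron of a compact polyhedron extends continuously, then it has a PL extension. See \cite{RS}.
\item[(F2)] A proper PL submersion of manifolds, i.e., a proper map that is a PL product projection near each point of its domain, is a PL bundle \cite[Essay~II, \S1]{KS}. A PL bundle over a ball is trivial.
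\item[(F3)] For $m\ge3$ the loop space $\Omega S^{m-1}$ has $b_i=1$ if $i\ge0$ is a multiple of $m-2$, and $b_i=0$ otherwise \cite[\S4.J]{Ha}.
\item[(F4)] An $a$-manifold $O$ without boundary has a diagonal class $\theta_O\in H^a(O\times O,O\times O\setminus\Delta)$, also with rational coefficients if $O$ is oriented. It is a Thom class, and $\Sq\theta_O=w(O)\,\theta_O$, where $w$ is the total Stiefel--Whitney class \cite{MS}. Its pullback under $(\mathrm{id},s)$ gives the fixed point index of a map $s$. For a self-map of a compact manifold that is homotopic to the identity, this index is the Euler characteristic \cite{Do}.
\item[(F5)] For a compact $2l$-manifold $W$, the rank of the intersection form on $H_l(W)$ is congruent to $\chi(W)+\sum_{i<l}b_i(\partial W)$ modulo $2$ \cite[\S5]{KM}.
\end{enumerate}

\section{Local and Global Fibers}\label{sec:fibers}

\begin{lemma}[Nearby fibers]\label{lem:nearby}
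Let $f:X\to Y$ be a piecewise affine map of polyhedral sets, let $y\in Y$, and let $V$ be the intersection of $Y$ with a sufficiently small open ball about $y$.
\begin{enumerate}
\item The restriction $H^*(f^{-1}(V))\to H^*(f^{-1}(y))$ is bijective, for any coefficients.
\item If $f$ is $k$-regular at all points of $f^{-1}(y)$, then for every $y'\in V$ the restriction $H^i(f^{-1}(V))\to H^i(f^{-1}(y'))$ is bijective for $i\le k$ and injective for $i=k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_s$ be the cells of a polyhedral complex with support $X$ on whose cells $f$ is affine, and put $P_I=\bigcap_{i\in I}P_i$. The sets $f(P_I)$ are closed convex polyhedra. Take the ball $C$ so small that it misses those which do not contain $y$, and that inside $C$ the others, and $Y$, agree with cones with apex $y$.

For a convex set $C'$, the space $f^{-1}(C')$ is covered by the relatively closed convex sets $P_i\cap f^{-1}(C')$. Hence it has the cohomology of the nerve
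\[
N(C')=\{I: f(P_I)\cap C'\ne\emptyset\},
\]
compatibly with restrictions. Since $N(C)=N(y)$, the first claim follows.

For $x\in f^{-1}(y)$ let $\Sigma_x$ be the full simplex on $\{i:x\in P_i\}$. These simplices cover $N(y)$. If $\Sigma_x$ and $\Sigma_{x'}$ meet, their intersection is $\Sigma_{(x+x')/2}$, because cells meet in common faces. For $I\in\Sigma_x$, the derivative at $x$ maps $T_xP_I$ onto $T_yf(P_I)$. This cone contains $y'-y$ if and only if $I\in N(y')$. So $\Sigma_x\cap N(y')$ is the nerve of a convex cover of the local fiber at $x$ over $y'-y$, and is $k$-acyclic. Therefore $H^i(\Sigma_x,\Sigma_x\cap N(y'))=0$ for $i\le k+1$. The Mayer--Vietoris spectral sequence gives $H^i(N(y),N(y'))=0$ for $i\le k+1$, which is the second claim.
\end{proof}

\begin{corollary}\label{cor:leray}
Let $G:\R^a\to\R^b$ be piecewise affine and $V\subset\R^b$ open.
\begin{enumerate}
\item If all fibers of $G$ are acyclic, then $G^*:H^*(V)\to H^*(G^{-1}(V))$ is bijective, with coefficients in $\Z_2$ or $\Q$.
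\item If $V$ is convex and $G$ is $\infty$-regular on $G^{-1}(V)$, then $G^{-1}(V)$ has the cohomology of any fiber over $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:nearby}, the stalks of the Leray sheaves of $G$ are the cohomology groups of the fibers, and in the second case these sheaves are locally constant on $V$. An acyclic polyhedral set is also rationally acyclic, as its integral homology is finitely generated. Now apply the Leray spectral sequence.
\end{proof}

The \emph{homotopy fiber} $E_f$ of $f:X\to Y$ over $y$ consists of the pairs $(x,\gamma)$, where $\gamma$ is a path from $y$ to $f(x)$. It contains $f^{-1}(y)$ as the set of pairs with constant path.

\begin{lemma}\label{lem:hofib}
Let $f$ be a $k$-regular map from a compact polyhedral set $X$ to a PL sphere $Y$ of dimension at least $2$. For every $y\in Y$, the restriction $H^i(E_f)\to H^i(f^{-1}(y))$ is bijective for $i\le k$ and injective for $i=k+1$.
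\end{lemma}

\begin{proof}
Let $\Pi$ be the contractible space of paths in $Y$ that start at $y$. The projection $E_f\to\Pi$ is the pullback of $f$ along the end point map. By proper base change its Leray sheaves $\mathcal H^i$ are the pullbacks of those of $f$. By Lemma~\ref{lem:nearby} they are constant for $i\le k$. The Leray spectral sequence therefore gives $H^i(E_f)=H^0(\Pi,\mathcal H^i)$ for $i\le k+1$, and the restriction to $f^{-1}(y)$ is evaluation at the constant path. This is bijective for $i\le k$. By the injectivity in Lemma~\ref{lem:nearby}, the set where a section of $\mathcal H^{k+1}$ is nonzero is open. Its zero set is open as well. So evaluation is injective for $i=k+1$.
\end{proof}

\begin{lemma}[Small singular set]\label{lem:codim}
Let $f$ be a $k$-regular PL map between manifolds without boundary, $k<\infty$. Then $f$ is $\infty$-regular outside a closed subpolyhedron of codimension at least $2k+4$.
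\end{lemma}

\begin{proof}
The claim is local, so we may assume that $f$ is a piecewise affine map of Euclidean spaces. The derivative is the same at all relative interior points of a cell of a corresponding subdivision. Among the cells on which $\infty$-regularity fails in the relative interior, take one of least codimension $a$. We must show $a\ge2k+4$.

Let $L$ be the direction space of this cell, and $G$ the derivative at a relative interior point. Then $G$ is linear on $L$, and $G(h+l)=G(h)+G(l)$ for $l\in L$. Dividing by $L$ and $G(L)$, we obtain a positively homogeneous map $\bar G:\R^a\to\R^b$. The fibers and local fibers of $G$ are the products of those of $\bar G$ with $\ker(G|_L)$. Thus $\bar G$ has $k$-acyclic fibers, and by the minimality of $a$ it is $\infty$-regular on $\R^a\setminus\{0\}$. Some fiber $\bar G^{-1}(v)$ is not acyclic. Here $v\ne0$, since $\bar G^{-1}(0)$ is a cone.

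Choose a linear form $\lambda$ with $\lambda(v)>0$, and put
\[
A^\pm=\{\pm\lambda\circ\bar G>0\},\qquad A=\{\lambda\circ\bar G\le0\}\setminus\{0\}.
\]
By Corollary~\ref{cor:leray}(2), $A^\pm$ has the cohomology of $\bar G^{-1}(\pm v)$. A small ball about a point $h\in A\setminus A^-$ meets $A^-$ in a copy of $\{\lambda\circ\bar G'(h;\cdot)<0\}$, which is acyclic by Corollary~\ref{cor:leray}(1). So the Leray spectral sequence of the inclusion gives $H^*(A)=H^*(A^-)$. Now $A^+$ and $A$ are the punctured cones over complementary subsets of $S^{a-1}$, and Alexander duality yields
\[
\tilde H_i(\bar G^{-1}(v))\ \cong\ \tilde H^{a-2-i}(\bar G^{-1}(-v)).
\]
This group is nonzero for some $i$. Then $i\ge k+1$ and $a-2-i\ge k+1$.
\end{proof}

The next lemma replaces the tangent bundle along the fibers of a submersion.

\begin{lemma}\label{lem:thom}
Let $g:O\to Y$ be an $\infty$-regular PL map from an oriented manifold without boundary to a PL sphere, with $c=\dim O-\dim Y>0$. Let $K=\{(x,x')\in O\times O:g(x)=g(x')\}$, and take coefficients in $\Z_2$ or $\Q$. There is a class $\tau\in H^c(K,K\setminus\Delta)$ with the following properties.
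\begin{enumerate}
\item If $g$ is a product projection over a neighborhood of $y$, then $\tau$ restricts, up to sign, to the diagonal class of $g^{-1}(y)$.
\item If $O$ is open in a Euclidean space and the coefficients are $\Z_2$, then the restriction of $\tau$ to $H^c(\Delta)$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=(g\times g)^*\theta_Y$. Every derivative of $g\times g$ has acyclic fibers. By Corollary~\ref{cor:leray}(1) and the five lemma, the local cohomology of $O\times O$ with support in $K$ is, at each point of $K$, the pullback of the local cohomology of $Y\times Y$ with support in the diagonal. So it is one-dimensional and generated by $\eta$. Consequently, multiplication by $\eta$ is an isomorphism
\[
H^i(K,K\setminus\Delta)\longrightarrow H^{i+\dim Y}(O\times O,O\times O\setminus\Delta).
\]
Here classes on $K$ are first extended to a neighborhood by a retraction. Define $\tau$ by $\tau\eta=\theta_O$. The construction commutes with restriction to open subsets of $O$. As the diagonal class of a product is the product of the diagonal classes, the first property follows.

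In the second case, (F4) gives $\Sq\eta=\eta$ and $\Sq\theta_O=\theta_O$. By the Cartan formula $\Sq\tau=\tau$, so $\tau^2=\Sq^c\tau=0$. Hence $(\tau|_\Delta)\,\theta_O=\tau^2\eta=0$, and $\tau|_\Delta=0$ by the Thom isomorphism.
\end{proof}

\section{Non-surjective Examples}\label{sec:examples}

We consider chains of points on a sphere that start at a fixed point and whose steps have length at least $\varepsilon$. They form a ball, and we restrict the end point map to its boundary.

\begin{proposition}\label{prop:chains}
Let $m\ge3$, $j\ge2$, $p=(j-1)(m-2)$, $q\ge j-1$, and $n=m+p+q-1$. There is a PL map $g$ from a PL $n$-ball $D$ to a PL $(m-1)$-sphere such that each local fiber of $f=g|_{\partial D}$ is contractible or homotopy equivalent to $S^{p-1}$ or $S^{q-1}$.
\end{proposition}

\begin{proof}
\emph{Choices.} Let $S$ be the boundary of a convex polytope in $\R^m$. Take it so close to a round sphere that it is locally the graph, over a hyperplane, of a function with Lipschitz constant $1/10$. Fix $y_0$ in the relative interior of a facet, and identify the direction space of this facet with $\R^{m-1}$.

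Let $A\subset\R^m$ be a finite symmetric set of unit vectors that is $1/10$-dense in the unit sphere. Let $Q_1,\dots,Q_j$ be rotations of $\R^{m-1}$, extended by the identity on its normal line, and define norms
\[
\rho_i(z)=\max_{a\in Q_iA}a\cdot z .
\]
Every maximizing vector is within $1/10$ of $z/|z|$. We choose the rotations generically, so that the following holds.
\begin{itemize}
\item[(G)] For $i=1,\dots,j$ let $V_i\subset\R^{m-1}$ be spanned by the orthogonal projections of some vectors of $Q_iA$. If $\bigcap_iV_i\ne\{0\}$, then the sum $V_1^\perp+\dots+V_j^\perp$ in $\R^{m-1}$ is direct.
\end{itemize}
Indeed, there are finitely many choices of the $V_i$, and a sum of generically rotated subspaces is either direct or the whole space.

Let $\varepsilon>0$ be small. For $(y_1,\dots,y_j)\in S^j$ put $t_i=\rho_i(y_i-y_{i-1})-\varepsilon$.
\begin{itemize}
\item[(C)] Near a pair $(y_{i-1},y_i)$ with $t_i=0$, the function $t_i$ can replace one of the PL coordinates of $y_i$. Alternatively, it can replace one of those of $y_{i-1}$.
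\end{itemize}
To see this, note that both points lie in one of the graphs. Let $e$ be the unit vector in its base hyperplane that points from the foot of $y_{i-1}$ to the foot of $y_i$. The maximizing vectors are within $1/5$ of $e$. When the foot of $y_i$ moves with velocity $e$, the velocity of $y_i$ is within $1/10$ of $e$. So $t_i$ increases strictly, and the same holds at nearby pairs. Thus $t_i$ can replace the coordinate along $e$. The argument for $y_{i-1}$ is symmetric.

\smallskip
\emph{The ball.} By (C) and (F2), the set $\{(y,y')\in S\times S:\rho_i(y'-y)\ge\varepsilon\}$ is a PL bundle over the first factor. Its fiber over $y_0$ is the complement in $S$ of an open convex polytope inside a facet, hence a PL ball. By induction on $j$,
\[
B=\{y\in S^j: t_1,\dots,t_j\ge0\}
\]
is a PL ball of dimension $j(m-1)$. Put $r=q-j+1$ and
\[
D=\{(y,w)\in B\times\R^r:\|w\|\le\min_it_i\},\qquad g(y,w)=y_j .
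\]
Then $D$ is a PL $n$-manifold with boundary $\{\|w\|=\min_it_i\}$. Where $w=0$ this follows from (C), and where $w\ne0$ from the fact that $\|w\|$ increases in the direction of $w$. Moreover $D$ collapses to $B\times\{0\}$, one coordinate of $w$ at a time. So $D$ is a PL ball by (F1).

We now compute the local fibers of $f$ at a point $(y,w)\in\partial D$.

\smallskip
\emph{Case 1: some $t_l$ is positive.} If $w\ne0$, we can solve the equation of $\partial D$ for the coordinate in the direction of $w$. So $\partial D$ is locally the product of $S^j$ and $\R^{r-1}$. If $w=0$, apply (C) to every vanishing $t_i$. For $i<l$ let it replace a coordinate of $y_i$, and for $i>l$ a coordinate of $y_{i-1}$. This triangular change of coordinates leaves $y_j$ untouched, and the local equation of $\partial D$ involves only $w$ and the vanishing $t_i$. In both situations $f$ is locally a product projection. Its local fibers are therefore cones, and contractible.

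\smallskip
In the remaining cases all $t_i$ vanish and $w=0$. As $\varepsilon$ is small, all $y_i$ lie in the relative interior of the facet of $y_0$. We use the differences $y_i-y_{i-1}\in\R^{m-1}$ as coordinates. Let $A_i\subset\R^{m-1}$ consist of the projections of the vectors that are maximizing for $\rho_i(y_i-y_{i-1})$. They are within $1/10$ of a common unit vector, so any two have positive inner product. With $\varphi_i(h)=\max_{a\in A_i}a\cdot h$, the local fiber over $z\in\R^{m-1}$ is
\[
Z=\Bigl\{(h_1,\dots,h_j,w):\ \sum_ih_i=z,\ \ \min_i\varphi_i(h_i)=\|w\|\Bigr\}.
\]

\emph{Case 2: the cones generated by the $A_i$ have only $0$ in common.} Consider the linear forms $(e_1,\dots,e_j)\mapsto a\cdot e_i$, for $a\in A_i$, on the space $\{\sum_ie_i=0\}$. A nontrivial nonnegative combination of them could vanish only if the cones had a common nonzero vector. By Gordan's theorem there is an $e$ in this space on which all these forms are positive. On every line with direction $(e,0)$, the function $\min_i\varphi_i(h_i)-\|w\|$ increases strictly from $-\infty$ to $\infty$. So $Z$ is a graph over an affine space, and is contractible.

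\smallskip
\emph{Case 3: these cones contain a common vector $\lambda_0\ne0$.} We first move $\lambda_0$ into their relative interiors. For each $i$, write $\lambda_0$ as a combination with positive coefficients of a subset of $A_i$, and let $V_i$ be the span of this subset. By (G), the space $V_1\times\dots\times V_j$ and the diagonal together span $(\R^{m-1})^j$. So there is a vector $\mu$ with $\mu-\sum_{a\in A_i}a\in V_i$ for all $i$. Let $\lambda$ be the sum of $\lambda_0$ and a small positive multiple of $\mu$. For each $i$, it is a combination of all vectors of $A_i$ with positive coefficients. In particular $a\cdot\lambda>0$ for all $a\in A_i$. By (G) again, the sum of the spaces $L_i=A_i^\perp$ is direct.

Write $h_i=u_i+s_i\lambda$ and $z=\zeta+c\lambda$ with $u_i,\zeta\perp\lambda$. The equation $\varphi_i(h_i)=\beta_i$ is equivalent to
\[
s_i=\sigma_i(u_i,\beta_i):=\min_{a\in A_i}\frac{\beta_i-a\cdot u_i}{a\cdot\lambda}.
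\]
The tuples $u=(u_1,\dots,u_j)$ with $\sum_iu_i=\zeta$ form an affine space $E$ of dimension $p$. The pairs $\xi=(\beta,w)\in\R^j\times\R^r$ with $\min_i\beta_i=\|w\|$ form a cone, which we identify with $\R^q$ by projecting along $((1,\dots,1),0)$. In these coordinates
\[
Z=\{(u,\xi)\in E\times\R^q:\Gamma(u,\xi)=c\},\qquad \Gamma(u,\xi)=\sum_i\sigma_i(u_i,\beta_i).
\]
For $\xi\ne0$ the $\beta_i$ are nonnegative and not all zero. So $\Gamma(u,\cdot)$ increases along each ray from the origin, at a rate between two positive constants. Hence
\[
(u,\xi)\mapsto\bigl(u,\ (\Gamma(u,\xi)-\Gamma(u,0))\,\xi/|\xi|\bigr)
\]
defines a homeomorphism of $E\times\R^q$. It maps $Z$ onto
\[
Z'=\{(u,\xi):|\xi|=\psi(u)\},\qquad \psi(u)=c+\sum_i\max_{a\in A_i}\frac{a\cdot u_i}{a\cdot\lambda}.
\]
The function $\psi$ is convex. Since $u_i\perp\lambda$ and $\lambda$ is a positive combination of all of $A_i$, the $i$-th maximum is nonnegative and vanishes only for $u_i\in L_i$. As the sum of the $L_i$ is direct, the sum of the maxima is positive on every nonzero direction of $E$. Thus $\psi$ has bounded sublevel sets.

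If $\min\psi>0$, then $Z'\cong E\times S^{q-1}$. Otherwise, move $u$ straight to its nearest point in $\{\psi\le0\}$ and rescale $\xi$ accordingly. This is a deformation retraction of $Z'$ onto $\{\psi=0\}\times\{0\}$. That set is convex if $\min\psi=0$. If $\min\psi<0$, it is the boundary of a convex body in $E$, hence a sphere $S^{p-1}$.
\end{proof}

\begin{corollary}\label{cor:lower}
\begin{enumerate}
\item For $m,p,q,n$ as in Proposition~\ref{prop:chains}, there is a non-surjective piecewise affine $F:\R^n\to\R^m$ whose local fibers outside the unit cube are contractible or homotopy equivalent to $S^{p-1}$ or $S^{q-1}$. Hence $\kappa(n,m)\ge\min(p,q)-1$.
\item If $n>m\ge3$ and $p$ is an integer with $1\le p\le\min\bigl(m-2,\frac{n-m+1}{2}\bigr)$, then $\kappa(n,m)\ge p-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Identify $D$ with $[-1,1]^n$ and $S$ with $\partial[-1,1]^m$ by PL homeomorphisms. Define $F_0(tx)=tf(x)$ for $x\in\partial D$ and $t\ge0$. This function is linear on the cone over each simplex on which $f$ is affine. Every vector of $\R^n$ is uniquely of the form $h+sx$ with $h\in T_x\partial D$ and $s\in\R$, and likewise in the target. For $t>0$ we have
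\[
F_0'(tx;h+sx)=f'(x;h)+sf(x).
\]
So the local fibers of $F_0$ at $tx$ are homeomorphic to those of $f$ at $x$. Let $F$ equal $g$ on $D$ and $F_0$ elsewhere. Then $\|F\|\ge1$, which proves the first claim.

For the second, put $d=n-m$ and $m'=p+2\le m$. The construction with $j=2$ and $q=d+1-p\ge p$ gives a null-homotopic $(p-2)$-regular map $f$ and its cone $F_0:\R^{m'+d}\to\R^{m'}$. The homotopy fiber of $f$ is equivalent to $S^{m'+d-1}\times\Omega S^{p+1}$. By Lemma~\ref{lem:hofib} and (F3), all fibers of $f$ are $(p-2)$-acyclic. So $F_0$ is $(p-2)$-regular at the origin too, and
\[
F_0\times\mathrm{id}_{\R^{m-m'}}:\R^n\to\R^m
\]
is $(p-2)$-regular everywhere. It maps the boundary of the unit cube to the boundary of the unit cube by an iterated suspension of $f$, which is null-homotopic. By (F1) we can redefine it inside the cube so that it stays piecewise affine and misses $0$.
\end{proof}

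\section{Main result}\label{sec:main}

In the next three lemmas $n>m\ge3$, $d=n-m$, and $k$ is finite. We suppose that $F:\R^n\to\R^m$ is piecewise affine, $k$-regular at infinity and \emph{not} surjective. After a translation, $0\notin F(\R^n)$.

\begin{lemma}\label{lem:reduction}
There are a compact contractible PL $n$-manifold $D\subset\R^n$ with boundary $X\simeq S^{n-1}$, and a PL map $g$ from $D$ to a PL $(m-1)$-sphere $Y$, such that $f=g|_X$ is $k$-regular. Moreover, $g(x,t)=f(x)$ on a collar $X\times[0,3]$ of $X=X\times\{0\}$.
\end{lemma}

\begin{proof}
We first show that $\phi=\|F\|$ is proper. Take a subdivision on whose polyhedra $\phi$ is affine. Call a polyhedron \emph{flat} if it contains a ray on which $\phi$ is constant. On the other polyhedra the sublevel sets of $\phi$ are bounded. Suppose that there are flat polyhedra, and take one on which the minimum of $\phi$ is least. This minimum is attained along a whole ray. A point $x$ far out on the ray lies only in flat polyhedra, so it is a local minimum of $\phi$. But $F'(x;h)=-F(x)$ has a solution, and then $F(x+th)=(1-t)F(x)$ for small $t>0$. This is a contradiction.

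Let $R$ exceed the values of $\phi$ at all vertices and at all points where $F$ is not $k$-regular. Then $D=\{\phi\le R\}$ is a compact PL manifold with boundary $X=\{\phi=R\}$, and $\phi$ is topologically a product projection over $[R,\infty)$. So $D$ is a deformation retract of $\R^n$. The sets $\{\phi\ge R'\}$, $R'\ge R$, are interleaved with the complements of balls, whence $X\simeq S^{n-1}$.

Put $Y=\partial[-R,R]^m$ and $f=F|_X$. As $X=F^{-1}(Y)$, the local fibers of $f$ are local fibers of $F$. The map $RF/\phi$ extends $f$ continuously over $D$. Inserting a collar and applying (F1) gives $g$.
\end{proof}

By (F1) we can fix $y\in Y$ and an open neighborhood $V$ over which $g$ is a PL product projection. Then $W=g^{-1}(y)$ is a compact $(d+1)$-manifold with boundary $\Phi=f^{-1}(y)$. Since $D$ is contractible, the inclusion $E_f\subset E_g$ is equivalent to the projection $S^{n-1}\times\Omega Y\to\Omega Y$. It is a cohomology isomorphism in degrees up to $n-2$. So Lemma~\ref{lem:hofib} shows, for $0\le i\le d$, that
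\begin{equation}\label{eq:compare}
H^i(\Omega S^{m-1})=H^i(E_g)\to H^i(W)\to H^i(\Phi)\quad\text{is}\quad
\begin{cases}\text{bijective}&\text{if }i\le k,\\ \text{injective}&\text{if }i=k+1.\end{cases}
\end{equation}

\begin{lemma}[Duality obstruction]\label{lem:duality}
No multiple $p$ of $m-2$ with $0\le p\le d$ satisfies $d-k\le p\le k+1$.
\end{lemma}

\begin{proof}
Suppose that $p$ does. By (F3) and \eqref{eq:compare}, some nonzero $\alpha\in H^p(\Phi)$ extends over $W$. Poincar\'e duality gives $\beta\in H^{d-p}(\Phi)$ with $\langle\alpha\beta,[\Phi]\rangle=1$. As $d-p\le k$, the class $\beta$ extends over $W$ too. But $[\Phi]$ is zero in $H_d(W)$, so $\langle\alpha\beta,[\Phi]\rangle=0$.
\end{proof}

\begin{lemma}[Euler obstruction]\label{lem:euler}
Let $2k+2\ge d$. If $d$ is even, then $\chi(\Phi)=0$. If $d$ is odd, then $\sum_{i<d/2}b_i(\Phi)$ is even.
\end{lemma}

\begin{proof}
Let $U\subset X$ be the largest open set on which $f$ is $\infty$-regular. It contains $f^{-1}(V)$. By Lemma~\ref{lem:codim} its complement has codimension at least $2k+4\ge d+2$. Hence $H_d(U)$ injects into $H_d(X)=0$. So $\Phi$ bounds in $U$, both rationally and modulo $2$.

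Let $d$ be even, and let $\tau$ be the rational class of Lemma~\ref{lem:thom} for $f|_U$. Then (F4) gives $\pm\chi(\Phi)=\langle\tau|_\Delta,[\Phi]\rangle=0$.

Let $d$ be odd. The map $g$ is $\infty$-regular on the open set
\[
O=\bigl(g^{-1}(V)\setminus X\bigr)\ \cup\ \bigl(U\times(0,3)\bigr)\ \subset\ \R^n .
\]
Let $K$ and $\tau\in H^{d+1}(K,K\setminus\Delta)$ be given by Lemma~\ref{lem:thom} for $g|_O$. Put $W_1=W\setminus(\Phi\times[0,1))$. Together with a chain in $U\times\{1\}$ that bounds $\Phi\times\{1\}$, it forms a $(d+1)$-cycle $z$ in $O$.

Define $s:O\to O$ by $s(x,t)=(x,\max(t,2))$ on the collar, and as the identity elsewhere. It is homotopic to the identity through maps that preserve $g$. So $(\mathrm{id},s):O\to K$ is homotopic to the diagonal map, and Lemma~\ref{lem:thom}(2) gives
\[
\langle(\mathrm{id},s)^*\tau,z\rangle=0 .
\]
Since $s$ has no fixed point in $U\times\{1\}$, the left side equals $\langle(\mathrm{id},s)^*\tau,[W_1,\partial W_1]\rangle$. By Lemma~\ref{lem:thom}(1) and (F4), this is the fixed point index of $s:W_1\to W_1$ modulo $2$. Therefore $\chi(W)$ is even.

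The product of $V$ with the interior of $W$ is open in $\R^n$. So the Stiefel--Whitney and Wu classes of $W$ vanish in positive degrees. The intersection form of $W$ is thus alternating and has even rank. The claim follows from (F5).
\end{proof}

For $d=0$ we only have to translate the hypothesis of \cite{Rad}.

\begin{lemma}\label{lem:square}
For $n\ge2$, a piecewise affine $F:\R^n\to\R^n$ is $(-1)$-regular at infinity if and only if its determinants on the unbounded $n$-dimensional polyhedra of a corresponding subdivision have a common nonzero sign. Hence $\kappa(n,n)=-1$.
\end{lemma}

\begin{proof}
If the signs agree, then $F'(x;\cdot)$ is coherently oriented, and so surjective, for all $x$ outside the bounded polyhedra. Conversely, let $F$ be $(-1)$-regular at infinity. Then the determinants in question are nonzero. If their signs differed across an unbounded facet, the derivative at its relative interior points would map into a half-space. Any two unbounded $n$-dimensional polyhedra are joined by a chain of such facets, because the complement of a large ball stays connected when the faces of codimension at least $2$ are removed. The last assertion is now \cite[Prop.~3.6]{Rad}.
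\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge m\ge3$ and $d=n-m$.
\begin{enumerate}
\item Let $\delta\le(m-2)/2$ be the distance from $(d+1)/2$ to the nearest multiple of $m-2$. Then
\[
\frac{d-1}{2}-\delta\ \le\ \kappa(n,m)\ \le\ \frac{d-1}{2}+\delta .
\]
In particular, $\kappa(n,m)=(d-1)/2$ if $2(m-2)$ divides $d+1$.
\item Let $m=3$ or $n\le3m-4$. If $d\not\equiv2\pmod4$, then
\[
\kappa(n,m)=\Bigl\lfloor\frac{d-1}{2}\Bigr\rfloor .
\]
If $d\equiv2\pmod4$, then $\kappa(n,m)$ is $d/2-1$ or $d/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=0$ both parts follow from Lemma~\ref{lem:square}. Let $d\ge1$.

\emph{Part 1.} Let $p$ be the multiple of $m-2$ nearest to $(d+1)/2$, the smaller one in case of a tie, and put $q=d+1-p$. Then $0\le p\le d$, and the two bounds are $\min(p,q)-1$ and $\max(p,q)-1$.

For $k=\max(p,q)-1$ we have $d-k\le p\le k+1$. By Lemma~\ref{lem:duality}, no function that is $k$-regular at infinity can miss a point. This is the upper bound.

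The lower bound is trivial if $p=0$. Otherwise write $p=(j-1)(m-2)$ with $j\ge2$. As $p$ is strictly nearer to $(d+1)/2$ than $p-(m-2)$ is, we have $q>p-(m-2)\ge j-2$. So Corollary~\ref{cor:lower}(1) applies.

\emph{Part 2.} The condition $n\le3m-4$ means $d\le2(m-2)$. We first show
\begin{equation}\label{eq:two}
\lfloor(d-1)/2\rfloor\ \le\ \kappa(n,m)\ \le\ \lfloor d/2\rfloor .
\end{equation}
If $m=3$ or $d=2(m-2)$, then $\delta\le1/2$ and \eqref{eq:two} is Part 1. Let $d<2(m-2)$. The lower bound is Corollary~\ref{cor:lower}(2) with $p=\lfloor(d+1)/2\rfloor$. For the upper bound, suppose that some non-surjective function is $k$-regular at infinity for $k=\lfloor d/2\rfloor$. As $k<m-2$, the manifold $\Phi$ is $k$-acyclic by (F3) and \eqref{eq:compare}. By Poincar\'e duality it has the cohomology of $S^d$. So $\chi(\Phi)=2$ for even $d$, and $\sum_{i<d/2}b_i(\Phi)=1$ for odd $d$. Both contradict Lemma~\ref{lem:euler}.

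Now \eqref{eq:two} gives all claims except for $d=2l$ with $l$ even. In that case, suppose that some non-surjective function is $(l-1)$-regular at infinity. By Poincar\'e duality,
\[
\chi(\Phi)=2\sum_{i<l}(-1)^ib_i(\Phi)+b_l(\Phi).
\]
We evaluate this with (F3) and \eqref{eq:compare}. If $l\le m-2$, the alternating sum is $1$. If $m=3$, it is $0$, and $b_l(\Phi)\ge1$. In both cases $\chi(\Phi)>0$, which contradicts Lemma~\ref{lem:euler}. Hence $\kappa(n,m)=l-1$.
\end{proof}

\begin{remark}
Part 1 of Theorem~\ref{thm:main}, and Part 2 for $m=3$, remain true if the local fibers are required to be $k$-connected instead of $k$-acyclic. The upper bounds then have a stronger hypothesis, and the lower bounds use only Corollary~\ref{cor:lower}(1), where the local fibers at infinity are contractible or homotopy equivalent to spheres.
\end{remark}

\end{document}
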